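# how nearly nested can optimal features be?

Claude

*Autonomous unpublished manuscript*

## matching bounds on hierarchy in overcomplete sparse dictionaries

**Abstract.** Sparse autoencoders (SAEs) tend to break hierarchies. Dorrell (2026) traced this to the objective: at a local optimum of nonnegative L1 dictionary learning, a child feature must sometimes fire without its parent. We ask how much of its activity must escape in this way. Define the *leak* of a family as the share of its children's activity not covered by $1/\kappa$ times the parent's, for $0<\kappa\le1$. Take $m\ge2$ disjoint families of $s$ children in dimension $d_x$, with parent–child cosines at most $1/2$ and $n=ms\ge10^4(d_x/\kappa)^2$. At any global optimum, some family leaks at least a constant times $\min\{1,(1+\kappa s)\sqrt{\log n/d_x}\}$. Whenever this quantity is below a small constant, we construct datasets on which every global optimum attains it up to a constant factor. Further examples show that leak can be arbitrarily small if the optimum is only local, if $\kappa$ is tiny, or if the dictionary is not overcomplete. All results concern dictionary learning with no encoder constraint.

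## 1 introduction

Concepts often nest: robins and herons are both birds. One would like a dictionary trained on a network's activations to show this, with a 'bird' feature that stays on whenever 'robin' fires. SAEs frequently do something else. The 'robin' feature takes over the bird direction, and 'bird' falls silent on robins. This is feature absorption (Chanin et al., 2024).

Dorrell (2026) showed that some such failure is unavoidable. At a local optimum, the active set of one feature cannot lie inside that of another unless their directions coincide. But one stray datapoint is enough to break the containment. The result cannot separate a hierarchy that fails half the time from one that fails once in a billion tokens, and the second would serve an interpreter perfectly well.

Here we ask how far the result can be strengthened. In its original form it admits no uniform quantitative version: the share of a child's activity that occurs with its parent off can be arbitrarily small, even at a global optimum.

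This changes once the parent must fire with non-negligible strength. A globally optimal dictionary with sufficiently many families then has a floor on their leak, whatever the data, width or regularisation. For a fixed required strength, the floor is of order

$$\text{children per parent}\times\sqrt{\frac{\log(\text{number of children})}{\text{dimension}}},$$

until it saturates at a constant. Below saturation we give datasets that attain this order.

## 2 related work: 3 nearby literatures

**Absorption** Till (2024) and Chanin et al. (2024) explain why sparsity rewards merging a child with its parent. The merge in our floor argument is theirs. Dorrell (2026), the closest work, rules out exact nesting without assumptions on the data. Zhang et al. (2026) locate a phase boundary by comparing the costs of particular parent-based and child-based codes. We know of no earlier floor on leak that is uniform over datasets and regularisation strengths.

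**Identifiability** Guarantees for the L1 objective are mostly local (Gribonval & Schnass, 2010; Geng et al., 2011; Wu & Yu, 2018). Hu & Huang (2023) obtain global ones for a volume objective, and Bach et al. (2008) solve the problem when width is unlimited. Our construction needs global optimality at a fixed overcomplete width. Its datasets are separable in the sense of Donoho & Stodden (2003), and what matters is how rare the separating points may be.

**Random Convex Geometry** Our main lemma combines Maurey's sampling method (Pisier, 1981) with a union bound, in the spirit of Gluskin's (1981) work on random polytopes. We also select a diagonally dominant submatrix at random, a standard device in restricted invertibility (Bourgain & Tzafriri, 1987).

## 3 problem, leak, & outline

**Dictionary Learning & Notation** For data $x^{[1]},\dots,x^{[N]}\in\mathbb R^{d_x}$ and $\lambda>0$, we minimise

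$$\mathcal L(W,Z,b)=\sum_i\|Wz^{[i]}+b-x^{[i]}\|^2+2\lambda\|Z\|_1,\qquad Z\ge0,\quad\|w_j\|=1.\tag{1}$$

This is $N$ times the objective of Dorrell (2026). The dictionary $W$ has $d_z$ columns $w_j$, called atoms, and $d_z$ is its width. For matrices, $\|\cdot\|_1$ is the sum of absolute entries. The *activity* of feature $j$ is $\sum_iz_j^{[i]}$.

**Families & Leak** A *family of size $s$* is a parent feature $p$ and a set $C$ of $s$ other features, its children. We require that the children have positive total activity and that $w_c^Tw_p\le1/2$ for each $c\in C$, which excludes near-duplicates. Families are *disjoint* if they share no feature. Given $\kappa\in(0,1]$, put

$$\operatorname{leak}=\frac{\sum_i\big(\sigma_i-z_p^{[i]}/\kappa\big)_+}{\sum_i\sigma_i},\qquad\sigma_i=\sum_{c\in C}z_c^{[i]}.\tag{2}$$

Leak is zero exactly when the parent always fires at least $\kappa$ times as strongly as its children combined. For $s=\kappa=1$ it is one minus Kosko's (1986) degree of subsethood. As $\kappa\to0$ it decreases to the share of the children's activity that occurs with the parent off.

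**What Local Optimality Gives** Let $y^{[i]}=(x^{[i]}-b-Wz^{[i]})/\lambda$. At a local optimum, $w_j^Ty^{[i]}=1$ wherever feature $j$ is active, and $\sum_iz_j^{[i]}y^{[i]}$ is parallel to $w_j$. Hence

$$\sum_iz_c^{[i]}\big(1-w_p^Ty^{[i]}\big)=(1-w_p^Tw_c)\sum_iz_c^{[i]}.$$

Only datapoints with the parent off contribute on the left, so every family has positive leak. This is Dorrell's no-nesting result.

**Outline** Throughout, there are $m\ge2$ families of size $s\ge1$, with $n=ms$ children in all, and

$$\varepsilon_*=(1+\kappa s)\sqrt{\frac{\log n}{d_x}}.$$

- Section 4 proves a floor of order $\min\{1,\varepsilon_*\}$ for large $n$.
- Section 5 attains the floor when $\varepsilon_*$ is small.
- Section 6 gives three settings with no floor.

Proofs are in the appendices.

## 4 a floor on leak

**Theorem 1.** *There is an absolute constant $c_1>0$ such that the following holds when $n\ge10^4(d_x/\kappa)^2$. Suppose a feasible $(W,Z,b)$, of any width, contains $m$ disjoint families of size $s$, each with leak at most $c_1\min\{1,\varepsilon_*\}$. Let $A$ be the total activity of their children. Then there is a feasible $(W',Z',b)$ of the same width with*

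$$W'Z'=WZ,\qquad\|Z'\|_1\le\|Z\|_1-\frac{\kappa}{32}A.$$

*In particular, no global minimiser of (1), for any dataset or $\lambda$, contains such families.*

The theorem applies to every subcollection. So in any larger disjoint collection of size-$s$ families at a global optimum, all but at most $m-1$ exceed the floor.

**Intuition** Tilting a child towards its parent saves activity whenever both fire. On leaked datapoints, however, the tilted child adds an unwanted multiple of $w_p$, and a nonnegative code may have no cheap way to subtract it. This is what holds a nearly perfect hierarchy in place.

A large dictionary can buy a way to subtract. One new atom, pointing opposite to the sum of $g$ parents, supplies the negative of any of them at L1 cost below $2g$. If leak is below a small constant times $1/g$, that one atom lets $gs$ children tilt profitably.

The price is that some other feature must be retired. With a small shared stock of general-purpose atoms, its activity can be re-encoded at about $\sqrt{d_x/\log n}$ times the cost. The trade pays once $\kappa gs$ exceeds this factor, which gives the $\kappa s$ term of $\varepsilon_*$. Using the stock itself to subtract gives the other term.

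## 5 hierarchies that reach the floor

**Theorem 2.** *There is an absolute constant $C_1$ such that the following holds when $C_1\varepsilon_*\le\varepsilon\le1$. For every $\lambda>0$ there is a finite dataset in $\mathbb R^{d_x}$ on which every global minimiser of (1) of width $d_z=m(s+1)$ consists of $m$ disjoint families of size $s$, each with leak at most $\varepsilon$.*

So when $n\ge10^4(d_x/\kappa)^2$ and $C_1\varepsilon_*\le1$, the smallest leak that all $m$ families can achieve together at a global optimum is $\Theta(\varepsilon_*)$.

**The Dataset** Give each parent and child a random direction, and let $q=\lceil1/\varepsilon\rceil$. Each child appears $q$ times with its parent, as $v_c+\kappa v_p$, and once alone, as $v_c$. Parents also appear alone many times, and many datapoints lie at the origin. Under weak regularisation, every global optimum is close to the generating dictionary. Rare exceptions therefore prevent absorption, and for fixed $s$ and $\varepsilon$ there may be exponentially many families.

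**Intuition** We must rule out every possible rewiring, including ones unlike that of Section 4. Suppose a competitor saves parent activity. Comparing its codes for a child with and without the parent gives a linear relation among its atoms. Many short relations would let us delete atoms and still express all the true directions cheaply, now allowing signed coefficients. We show that random directions forbid this: each deleted atom costs at least a constant times $\sqrt{d_x/\log d_z}$ in L1 norm.

## 6 where the floor disappears

**Theorem 3.** *There is an absolute constant $C_2$ such that the following holds. Let $d_z=m(s+1)$, and let $\varepsilon,\lambda>0$ be arbitrary. In each case below, there is a finite dataset for which $m$ disjoint families of size $s$, each with leak at most $\varepsilon$, occur:*

*(a) at some strict local minimiser, if $d_x\ge C_2\log d_z$;*

*(b) at every global minimiser, if $d_x\ge C_2\log d_z$ and $\kappa\le10^{-4}/n$;*

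*(c) at every global minimiser, if $d_z\le d_x$.*

Part (a) shows that local optimality conditions, of any order, cannot prove Theorem 1. Part (b) shows why leak must take account of amplitude: the purely on/off version has no floor. Part (c) shows that the floor depends on overcompleteness.

## 7 Discussion

Dictionary learning forbids exact nesting, but large hierarchies can come within a leak of order $\varepsilon_*$, and no closer. Small families in high dimension can be almost intact. Once $\kappa s$ reaches order $\sqrt{d_x/\log n}$, a constant share of activity must leak. For broad categories in this regime, a broken hierarchy in an optimal dictionary is weak evidence about the underlying network.

The results have limits. The constants are large, so we make no numerical prediction for current SAEs. We treat two-level families of equal size and ignore encoder constraints. The floor is also undetermined for overcomplete dictionaries with $n<10^4(d_x/\kappa)^2$, apart from the case covered by Theorem 3(b).

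## A Proof of the Floor

In the appendices we write $d=d_x$ and $k=d_z$. A *code* for $x$ is a nonnegative vector of coefficients that combines the atoms into $x$. Its *cost* is its L1 norm.

### A.1 General-Purpose Atoms

Set $r=\min\{d,\lceil\tfrac14\log_3n\rceil\}$ and $G=3\sqrt{d/r}$. Split the coordinates into $\lceil d/r\rceil\le2d/r$ blocks of size at most $r$. In the unit sphere of each block choose a maximal 1-separated set. By comparing volumes, it has at most $3^r$ points.

Every unit vector in the block has inner product at least $1/2$ with a chosen point. So the convex hull of these points contains the block's ball of radius $1/2$. By Cauchy–Schwarz across blocks, every unit vector in $\mathbb R^d$ has a code of cost at most $2\sqrt{2d/r}\le G$ in these atoms.

Their number is $h\le d\,3^r\le3dn^{1/4}$. The assumption on $n$ gives $d^{3/2}\le\kappa n^{3/4}/1000$, so

$$(h+1)G\le12d^{3/2}n^{1/4}\le\kappa n/64.\tag{3}$$

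### A.2 Rewiring

Call the $\lceil m/2\rceil$ families with the largest child activity *heavy*, and the rest *light*. Heavy families carry at least $A/2$. Children of light families have average activity at most $A/n$.

**New atoms.** Let $g=\lceil64G/(\kappa s)\rceil$. Divide the heavy parents into at most $m/g+1$ groups of size at most $g$. For each group with sum $u\ne0$, introduce the atom $-u/\|u\|$. Also introduce the $h$ general-purpose atoms.

Within a group, $-w_p=-u+\sum_{p'\ne p}w_{p'}$. So for every heavy parent, $-w_p$ has a code of cost at most

$$K=\min\{G,2g-1\}.$$

By (3) and the choice of $g$, the number $a$ of new atoms satisfies $aG\le\kappa n/32$.

**Retired atoms.** Since $G\ge3$, we have $a\le n/96\le s\lfloor m/2\rfloor$. Remove the $a$ least active children of light families, which restores the width. Re-encode their contributions with the general-purpose atoms. This adds at most $G\cdot aA/n\le\kappa A/32$ to $\|Z\|_1$.

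**Tilted atoms.** In each heavy family, replace $w_c$ by the unit vector along $w_c+\kappa w_p$, or by any unit vector if that sum is zero. The cosine condition gives

$$\|w_c+\kappa w_p\|\le\sqrt{1+\kappa+\kappa^2}\le1+3\kappa/4.$$

On each datapoint, with $\sigma=\sum_cz_c$, the family contributes

$$\sum_cz_cw_c+z_pw_p=\sum_cz_c(w_c+\kappa w_p)+(z_p-\kappa\sigma)w_p.$$

If the last coefficient is negative, use the code for $-w_p$. That code remains available because the families are disjoint, so no parent has been moved or retired. The cost changes by at most

$$-\frac\kappa4\sigma+(K+1)\,\kappa\,(\sigma-z_p/\kappa)_+.$$

Suppose every leak is at most $1/(8(K+1))$. Summing over datapoints and heavy families, we save at least $(\kappa/8)(A/2)$. The net saving is at least $\kappa A/32$, and every reconstruction is unchanged.

It remains to bound the threshold:

$$\frac1{K+1}=\max\Big\{\frac1{G+1},\frac1{2g}\Big\},\qquad\frac1g\ge\frac12\min\Big\{1,\frac{\kappa s}{64G}\Big\}.$$

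Since $1/G$ is at least a constant times $\min\{1,\sqrt{\log n/d}\}$, we get $1/(8(K+1))\ge c_1\min\{1,\varepsilon_*\}$. This proves Theorem 1. ∎

## B Globally Optimal Hierarchies

Write $T_j$ for column $j$ of a matrix $T$, and $e_j$ for a standard basis vector. We use one fact twice. If every column of a square matrix is within $1/2$ of the corresponding identity column in L1 norm, then the matrix is invertible, and its inverse increases L1 norms by a factor of at most 2. This follows from the Neumann series.

### B.1 Random Directions Are Expensive to Compress

Let $V\in\mathbb R^{d\times k}$ have unit columns. Call it *$\mu$-incompressible* if every factorisation $V=WT$, with unit columns in $W$ and any signed $T\in\mathbb R^{k\times k}$, satisfies

$$\#\{\text{zero rows of }T\}\le\mu\|T-I\|_1.$$

**Lemma 4.** *There is an absolute constant $C_0$ such that, if $k\ge2$ and $\mu=C_0\sqrt{\log k/d}\le1$, some $\mu$-incompressible $V$ has $|v_j^Tv_l|\le1/4$ for all $j\ne l$.*

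*Proof.* Give $V$ independent uniform entries $\pm d^{-1/2}$. By Hoeffding's inequality, the inner product bound fails with probability at most $k^2e^{-d/32}$. This is below $1/2$ for large $C_0$.

Suppose $V=WT$, where $T$ has $t\ge1$ zero rows and $S=\|T-I\|_1<t/\mu$. We will show that $V$ is then unusually small on one of a short, fixed list of subspaces.

**Elimination.** Let $R=\{j:\|T_j-e_j\|_1\le1/2\}$, and let $F$ be its complement. Then $|F|\le2S$, and the index of every zero row lies in $F$. Define a $k\times|F|$ matrix $H$ by its row blocks

$$H_R=T_{RR}^{-1}T_{RF},\qquad H_F=T_{FF}-T_{FR}H_R.$$

Let $V_R,V_F,W_R,W_F$ be the column blocks of $V$ and $W$. Eliminating $W_R$ from $V=WT$ gives

$$V_F=V_RH_R+W_FH_F.$$

Columns of $T_{FR}$ have L1 norm at most $1/2$, so

$$\|H\|_1\le3\|T_{RF}\|_1+\|T_{FF}\|_1\le3(S+|F|)\le\Lambda:=9t/\mu.$$

The square matrix $H_F$ inherits the $t$ zero rows of $T$.

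**Sampling.** Form a random matrix as follows. With probability $|H_{jl}|/\Lambda$, its only nonzero entry is $\Lambda\operatorname{sign}(H_{jl})$, in position $(j,l)$. With the remaining probability it is zero. Its mean is $H$.

Let $\tilde H$ be the average of $\nu=\lceil4\Lambda^2/t\rceil\le325t/\mu^2$ independent copies. All columns of $V$ and $W$ are unit vectors, so by computing the variance, some outcome satisfies

$$\|V_F-V_R\tilde H_R-W_F\tilde H_F\|_{\rm Fr}^2\le\Lambda^2/\nu\le t/4,\tag{4}$$

where $\|\cdot\|_{\rm Fr}$ is the Frobenius norm.

Sampling preserves zero rows, so $\ker\tilde H_F$ has dimension at least $t$. By a fixed rule, choose a matrix $O$ whose columns are $t$ orthonormal vectors in this kernel. Let $Y$ have row blocks $Y_F=O$ and $Y_R=-\tilde H_RO$. Multiplying the matrix in (4) by $O$ removes $W$ and gives $\|VY\|_{\rm Fr}^2\le t/4$.

Since $Y^TY\succeq I$, the rank-$t$ orthogonal projection $\Pi$ onto the range of $Y$ satisfies $\Pi\preceq YY^T$. Hence

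$$\|V\Pi\|_{\rm Fr}^2\le t/4.\tag{5}$$

**Counting.** Given $t$, the pair $(F,\tilde H)$ determines $\Pi$. As $|F|\le\nu$, the possible projections form a list, independent of $V$, of length at most

$$(k+1)^\nu(2k^2+1)^\nu\le k^{5\nu}\le\exp(1625\,td/C_0^2).$$

We use this case of the Hanson–Wright inequality (Rudelson & Vershynin, 2013). For a vector $\xi$ of independent uniform signs and an orthogonal projection $P$ of rank $\rho$,

$$\Pr(\|P\xi\|^2\le\rho/2)\le2e^{-c_0\rho},$$

where $c_0>0$ is absolute. Taking $P=I_d\otimes\Pi$ shows that (5) has probability at most $2e^{-c_0td}$ for each fixed $\Pi$. Since $d\ge C_0^2\log2$, the sum over all lists and all $t\ge1$ is below $1/2$ for large $C_0$. ∎

### B.2 Exact Reconstruction

Now let $k=m(s+1)$. Label the columns of $V$ as $m$ parents and $n$ children, and write $p(c)$ for the parent of $c$. Fix an integer $q\ge1$. The true codes for $q$ copies of each $v_c+\kappa v_{p(c)}$ and one copy of each $v_c$ have total cost

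$$E_0=n\big(q(1+\kappa)+1\big).$$

**Lemma 5.** *Assume $|v_j^Tv_l|\le1/4$ for $j\ne l$, and one of the following:*

*(i) $V$ is $\mu$-incompressible, with $q\mu(1+\kappa s)\le10^{-6}$;*

*(ii) $v_j^Tv_l\ge1/8$ for all $j\ne l$, and $\kappa n\le10^{-4}$.*

*Let $W$ have $k$ unit columns that include every parent direction. Let $u_c$ and $u'_c$ be codes for $v_c+\kappa v_{p(c)}$ and $v_c$, with*

$$\sum_c\big(q\|u_c\|_1+\|u'_c\|_1\big)\le E_0.$$

*Then, after relabelling atoms, $W=V$, $u_c=e_c+\kappa e_{p(c)}$ and $u'_c=e_c$.*

*Proof.* For each parent $p$, give one atom equal to $v_p$ the label $p$. Define $k\times k$ matrices by

$$T_p=U_p=e_p,\qquad T_c=u_c-\kappa e_{p(c)},\qquad U_c=u'_c.$$

Then $WT=WU=V$ and $U\ge0$. The only entry of $T_c$ that can be negative is in row $p(c)$. Let $\beta_c\in[0,\kappa]$ be its negative part, which is the parent activity saved.

Put $\delta_c=\|T_c\|_1-1\ge0$ and $\delta'_c=\|U_c\|_1-1\ge0$. Write $\beta,\delta,\delta'$ for the sums over children. Since $\|u_c\|_1=1+\kappa+\delta_c-2\beta_c$, the cost assumption reads

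$$\delta+\delta'/q\le2\beta.\tag{6}$$

**Matching atoms to children.** Say an atom $w$ is *near* $c$ if $w^Tv_c>4/5$. No parent atom is near a child. No atom is near two children, since $\|v_c+v_{c'}\|\le\sqrt{5/2}<8/5$. The identity

$$\delta_c=\sum_j\big(|T_{jc}|-T_{jc}\,w_j^Tv_c\big)\tag{7}$$

shows that $T_c$ puts L1 mass at most $5\delta_c$ on atoms not near $c$. For the possibly negative entry, use $|v_{p(c)}^Tv_c|\le1/4$. Likewise, $U_c$ puts mass at most $5\delta'_c$ on those atoms.

If exactly one atom is near $c$, give it the label $c$. Then $\|T_c-e_c\|_1\le10\delta_c$ and $\|U_c-e_c\|_1\le10\delta'_c$.

A child with no near atom has $1+\delta_c\le5\delta_c$, so there are at most $4\delta$ such children. Only $n$ atoms are available, so the children with several near atoms are no more numerous than those with none. Assign the remaining labels to the remaining atoms arbitrarily. For these at most $8\delta$ children, the two distances are at most $2+\delta_c$ and $2+\delta'_c$. Altogether,

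$$\|T-I\|_1\le26\delta,\qquad\|U-I\|_1\le10\delta'+16\delta.$$

By (6),

$$\|T-I\|_1\le52\beta,\qquad\|U-T\|_1\le84q\beta.\tag{8}$$

It therefore suffices to prove $\beta=0$. Suppose $\beta>0$.

**Case (i): savings give short relations.** For each parent $p$, let $\beta_p\le\kappa s$ be the sum of $\beta_c$ over its children. Let $g_p$ be the sum of $U_c-T_c$ over its children with $\beta_c>0$. Then

$$Wg_p=0,\qquad(g_p)_p\ge\beta_p,\qquad\sum_p\|g_p\|_1\le84q\beta.$$

Put $K=168q$, and let $\mathcal P$ be the set of parents with $\beta_p>0$ and $\|g_p\|_1\le K\beta_p$. The other parents account for at most half of $\beta$. So $\mathcal P$ is nonempty and $\beta\le2\kappa s|\mathcal P|$. By (8),

$$S:=\|T-I\|_1\le104\,\kappa s\,|\mathcal P|.\tag{9}$$

For $p\in\mathcal P$, set $h_p=g_p/(g_p)_p$. This vector lies in $\ker W$, has $p$th entry 1, and has L1 norm at most $K$.

**Case (i): short relations delete atoms.** Sample each $p\in\mathcal P$ independently with probability $\theta=1/(4K)$. Keep a sampled $p$ if $h_p$ has L1 mass at most $1/2$ on the other sampled indices. Let $J$ be the set kept. That mass has mean at most $1/4$, so Markov's inequality gives

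$$\theta/2\le\Pr(p\in J)\le\theta.$$

Let $H$ have columns $h_p$ for $p\in J$. Let $H^J$ and $T^J$ consist of the rows of $H$ and $T$ indexed by $J$. Every column of $H^J$ is within $1/2$ of the identity, so we may define

$$T'=T-H(H^J)^{-1}T^J,$$

with $T'=T$ if $J$ is empty. Then $WT'=V$, and the rows of $T'$ indexed by $J$ vanish. Also $\|T'-T\|_1\le2K\|T^J\|_1$ and $\mathbb E\|T^J\|_1\le\theta(|\mathcal P|+S)$.

Apply incompressibility to $T'$, take expectations, and use (9):

$$\frac{|\mathcal P|}{1344q}\le\mathbb E|J|\le\mu\Big(\frac32S+\frac12|\mathcal P|\Big)\le156\,\mu(1+\kappa s)|\mathcal P|.$$

Since $1344\cdot156<10^6$, this contradicts (i).

**Case (ii).** By (8), $\|w_j-v_j\|\le\|T_j-e_j\|_1\le52\kappa n\le0.0052$. So for $j\ne l$, both $w_j^Tw_l$ and $w_j^Tv_l$ lie in $[0.1,0.3]$.

Take a child with $\beta_c>0$. Put $p=p(c)$ and $y=w_p-(w_p^Tw_c)w_c$. Then $y^Tw_c=0$, $y^Tw_p\ge0.9$, and $0\le y^Tw_j\le0.3$ for every other $j$. With $o_c=\sum_{j\ne c,p}T_{jc}$,

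$$0\le y^TWU_c=y^TWT_c\le-0.9\beta_c+0.3\,o_c.$$

Thus $o_c\ge3\beta_c$, and (7) gives $\delta_c\ge0.7o_c+\beta_c\ge3\beta_c$. Summing gives $\delta\ge3\beta$, which contradicts (6). ∎

### B.3 Restoring the Bias and Reconstruction Error

**Lemma 6.** *Let $V,q,\kappa$ satisfy the assumptions of Lemma 5. Form a dataset from:*

- *$q$ copies of $v_c+\kappa v_{p(c)}$ and one copy of $v_c$, for each child;*
- *$M$ copies of $v_p$, for each parent;*
- *$2mM$ copies of the origin.*

*Take $\lambda=M^{-2}$. For all large $M$, every global minimiser of width $k$ consists of $m$ disjoint families of size $s$, each with leak at most $1/q$.*

*Proof.* Global minimisers exist because sublevel sets of (1) are compact. Take any sequence of them with $M\to\infty$. It suffices to find a subsequence along which, after relabelling, $W\to V$ and every family's leak tends to $1/(q+1)$.

Let $r_i$ be the residual of point $i$, and put $\ell_i=\|r_i\|^2/(2\lambda)+\|z^{[i]}\|_1$. Comparison with the true dictionary and codes gives $\sum_i\ell_i\le mM+E_0$. In particular, $\|r_i\|^2=O(1/M)$ uniformly in $i$.

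We use $\|r\|^2/(2\lambda)-\|r\|\ge-\lambda/2$. At a copy of $v_p$, taking the inner product of the reconstruction with $v_p$ gives

$$\ell_i\ge1-\|b\|-\lambda/2+\omega_i,\qquad\omega_i=\sum_jz_j^{[i]}(1-w_j^Tv_p).$$

At a copy of the origin, $\|z^{[i]}\|_1\ge\|b\|-\|r_i\|$ gives

$$\ell_i\ge\tfrac34\|b\|-\lambda/2+\omega_i,\qquad\omega_i=\tfrac14\|z^{[i]}\|_1.$$

Let $\Omega$ be the sum of all these $\omega_i$, and let $E$ be the sum of $\ell_i$ over the child points. Adding the bounds yields

$$E+\Omega+\tfrac12mM\|b\|\le E_0+\frac{3m}{2M}.\tag{10}$$

Hence $b\to0$, and the codes of the child points are bounded. For each parent, some copy has $\omega_i=O(1/M)$, while $\|z^{[i]}\|_1\ge1-o(1)$. So $\max_jw_j^Tv_p\to1$.

Pass to a subsequence along which $W$ and the codes of the child points converge. The limiting dictionary contains every $v_p$. The limiting codes reconstruct the child points exactly, at total cost at most $E_0$.

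Average the codes of the $q$ copies of each $v_c+\kappa v_{p(c)}$ and apply Lemma 5. The limiting dictionary is $V$, and the averaged codes are the true ones. By nonnegativity, each individual copy then uses only atoms $c$ and $p(c)$. These are linearly independent, so its code is also the true one.

It follows that $\liminf E\ge E_0$, and (10) forces $\Omega\to0$. Eventually $1-w_c^Tv_p\ge1/2$ for all children and parents. So the children's total activity on all parent and origin points tends to zero. For each family, the numerator of (2) therefore tends to $s$ and the denominator to $s(q+1)$. The parent–child cosines are eventually below $1/2$, as required. ∎

### B.4 Completing Theorems 2, 3(b) and 3(c)

Take $q=\lceil1/\varepsilon\rceil$ and apply Lemma 6 with the following choices of $V$.

**Theorem 2.** Take $V$ from Lemma 4. We have $q\le2/\varepsilon$ and $\log k\le2\log n$. So for large $C_1$, both $\mu\le1$ and condition (i) hold.

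**Theorem 3(b).** Give $V$ independent entries $\pm d^{-1/2}$, with signs of mean $\sqrt3/4$. Inner products of distinct columns have mean $3/16$. By Hoeffding's inequality, they all lie in $[1/8,1/4]$ except with probability at most $k^2e^{-d/512}$. This is below 1 for large $C_2$, so some $V$ satisfies (ii).

**Theorem 3(c).** Take orthonormal columns. Then $WT=V$ forces $T$ to be invertible, so (i) holds with $\mu=0$.

Finally, multiplying the data, $Z$, $b$ and $\lambda$ by a common positive factor preserves minimisers and leaks. This gives any prescribed $\lambda$. ∎

## C Locally Optimal Hierarchies

We prove Theorem 3(a). Take $V$ with inner products of distinct columns in $[1/8,1/4]$, as in B.4, and let $q=\lceil1/\varepsilon\rceil$. We choose codes $z^{[i]}$ and scaled residuals $y^{[i]}$, then define the data by $x^{[i]}=Vz^{[i]}+\lambda y^{[i]}$. The candidate minimiser is $(V,Z,0)$.

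For a child $c$ with parent $p$, put $\rho_c=v_c^Tv_p$ and $f_c=(v_c+v_p)/(1+\rho_c)$. Use the following points.

| copies | code $z^{[i]}$ | scaled residual $y^{[i]}$ |
|---|---|---|
| $q$ per child | $e_c+\kappa e_p$ | $f_c$ |
| 1 per child | $e_c$ | $v_c-q(f_c-v_c)$ |
| 1 per parent | $e_p$ | $v_p-q\kappa\sum_{c:\,p(c)=p}(f_c-v_p)$ |

Add one or more points with zero code and a common scaled residual, chosen so that $\sum_iy^{[i]}=0$. Use enough of them that this residual has norm at most $1/2$. Every family has leak $1/(q+1)\le\varepsilon$.

**First order.** The vector $f_c-v_c=(v_p-\rho_cv_c)/(1+\rho_c)$ is orthogonal to $v_c$. It has positive inner product with every other column of $V$, since $1/8-1/16>0$. The same holds for $f_c-v_p$ with $c$ and $p$ exchanged.

Hence $v_j^Ty^{[i]}=1$ where feature $j$ is active, and $v_j^Ty^{[i]}\le1/2$ elsewhere. The table also gives

$$\sum_iz_j^{[i]}y^{[i]}=\Big(\sum_iz_j^{[i]}\Big)v_j.$$

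Together with $\sum_iy^{[i]}=0$, these are the KKT conditions for (1), with strict complementarity.

**Second order.** The critical directions $(\dot W,\dot Z,\dot b)$ form the subspace on which $\dot w_j\perp v_j$ and $\dot Z$ is supported within the support of $Z$. On this subspace, half the Hessian of the Lagrangian is

$$\sum_i\|\dot Wz^{[i]}+V\dot z^{[i]}+\dot b\|^2+\lambda\sum_{i,j}\Big(z_j^{[i]}\|\dot w_j\|^2-2\dot z_j^{[i]}\,\dot w_j^Ty^{[i]}\Big).$$

Neither sum depends on $\lambda$. Suppose the first vanishes. The zero-code points give $\dot b=0$. The points with code $e_j$ then give $\dot w_j=0$, because $\dot w_j\perp v_j$. The active atoms at each point are linearly independent, so $\dot Z=0$.

The first sum is therefore positive definite, and so is the whole form when $\lambda$ is small. A KKT point whose Lagrangian Hessian is positive definite on the critical directions is a strict local minimiser (Nocedal & Wright, 2006, Theorem 12.6). Rescaling as in B.4 gives any prescribed $\lambda$. ∎
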